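# Lossless Convexification of the Soft Landing Problem With Active State Constraints, Outside Three Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract—**Fuel-optimal planetary landings are commonly computed by relaxing the nonconvex thrust bound and pointing constraints. Açıkmeşe, Carson, and Blackmore proved this relaxation lossless for trajectories that avoid the boundary of the state constraints, after perturbing certain rotation vectors. We treat the same continuous-time, variable-mass model with free flight time, allowing arbitrary boundary contact and making no perturbation. For all feasible data, some optimal relaxed solution has admissible thrust at almost every time outside three sets: straight flight at the speed limit and minimum throttle, joint activity of the pointing and speed constraints, and joint activity of the pointing and glide slope constraints. Every optimal solution that meets an explicit hover condition has this property, provided that pointing is unconstrained or the rotation vector has a component normal to the pointing axis. We derive a priori tests for losslessness. Three fixed-thrust examples show that none of the sets can be omitted.

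**Index Terms—**Boundary arcs, lossless convexification, optimal control, planetary soft landing, state constraints.

## I. INTRODUCTION

During powered descent, a lander must come to rest as near as possible to a target while using as little fuel as possible. Its engine has a positive minimum thrust, and its sensors restrict the thrust direction, so the admissible thrusts form a nonconvex set. Lossless convexification [1]–[3] enlarges this set by means of a slack variable and then shows that an optimal solution makes no use of the enlargement.

The result for the model with pointing constraints and planetary rotation is [3, Theorem 1]. It requires the state to stay strictly inside the glide slope and speed constraints, and it perturbs the rotation vector in two degenerate cases. Its authors report from simulations that the conclusion survives boundary contact, and they defer the proof.

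Later work has addressed contact in several ways. Isolated contact times are allowed in [4]; see also the survey [5]. Harris and Açıkmeşe allow boundary arcs for linear systems with linear state constraints [6], for quadratic velocity bounds [7], and in a maximum divert problem with velocity bounds [8]. Conditions based on strong observability appear in [9] and are unified with earlier criteria in [10]. Leparoux, Hérissé, and Jean [11] determine the structure of optimal controls under pointing and glide slope constraints, without rotation or a speed bound, and they rely on convexification results for existence. Discrete-time pointing constraints are treated in [12]. To our knowledge, none of these works settles the question for the full model of [3], in which the mass varies, the planet rotates, and all the constraints may be active together.

This paper confines the possible loss in that model to three explicit sets of times and shows that each set can carry a loss. The observation in [3] is therefore false in general, but valid outside these sets in the sense of Theorem 1. The existence part of the theorem needs only feasibility, with no constraint qualification and no regularity of the contact set. The part concerning every optimal solution needs a hover condition when contact occurs, and it contains [3, Theorem 1].

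The proof avoids multipliers for the state constraints. We average the trajectory over a window of variable width, a standard smoothing device, which here preserves the position and speed constraints simultaneously. This lets us move a trajectory with unused thrust off the boundary at no cost in fuel. In the interior, we apply either the maximum principle, as in [3], or Lyapunov's convexity theorem, as in Neustadt's existence theory [13].

### A. Partial List of Notations

The Euclidean norm is $\|\cdot\|$, and $s^+=\max\{s,0\}$. The coordinate vectors are $e_1,e_2,e_3$, with $e_1$ vertical, and $E$ extracts the last two coordinates of a vector. The plane through the origin normal to $n$ is $n^\perp$. Controls are measurable. Constraints on controls, and inclusions between sets of times, are understood up to null sets.

## II. PLANETARY LANDING WITH ACTIVE STATE CONSTRAINTS

The lander has position $r$, velocity $v$, mass $m$, and thrust $T$. Let $x=(r,v)$, let $g$ be the constant gravity vector, and let $\omega$ be the planet's angular velocity. Define the skew-symmetric matrix $S$ by $Su=\omega\times u$, and put

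$$a(x)=2Sv+S^2r-g. \tag{1}$$

The remaining data are a fuel consumption constant $\alpha>0$, thrust bounds $0<\rho_1\le\rho_2$, a unit pointing axis $n$, an angle $\theta\in(0,\pi]$, initial and dry masses $m_0>m_d>0$, a speed limit $V\in(0,\infty]$, an initial state $x_0$, and a target $q\in\mathbb R^2$.

The position relative to the landing point must lie in a closed convex set $K$ that contains $0$ and has nonempty interior. The main example is the glide slope cone

$$K_\gamma=\{\xi:\ e_1^T\xi\ge\|E\xi\|\tan\gamma\},\qquad 0<\gamma<\pi/2.$$

*Problem 1 (Nonconvex Minimum Landing Error):* Minimize $\|Er(t_f)-q\|$ over $t_f$ and $T$, subject to

$$\dot r=v,\qquad \dot v=T/m-a(x), \tag{2}$$

$$\dot m=-\alpha\|T\|,\qquad \rho_1\le\|T\|\le\rho_2,\qquad n^TT\ge\|T\|\cos\theta, \tag{3}$$

$$\xi(t):=r(t)-r(t_f)\in K,\qquad \|v(t)\|\le V, \tag{4}$$

$$x(0)=x_0,\quad m(0)=m_0,\quad m(t_f)\ge m_d,\quad e_1^Tr(t_f)=0,\quad v(t_f)=0. \tag{5}$$

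*Problem 2 (Nonconvex Minimum Fuel):* Maximize $m(t_f)$ over the optimal solutions of Problem 1.

## III. LOSSLESS CONVEXIFICATION

Let $U=\{w\in\mathbb R^3:\|w\|\le1,\ n^Tw\ge\cos\theta\}$. The relaxation of [3] replaces (3) by

$$\dot m=-\alpha\Gamma,\qquad \rho_1\le\Gamma\le\rho_2,\qquad w:=T/\Gamma\in U. \tag{6}$$

*Problem 3 (Relaxed Minimum Landing Error):* Minimize $\|Er(t_f)-q\|$ subject to (2) and (4)–(6).

*Problem 4 (Relaxed Minimum Fuel):* Maximize $m(t_f)$ over the optimal solutions of Problem 3.

*Definition 1:* A *trajectory* is a feasible solution of Problem 3. It is *optimal* if it solves Problem 4. A time $t\in[0,t_f]$ is *interior* if $\xi(t)\in\operatorname{int}K$ and $\|v(t)\|<V$, and is a *contact time* otherwise. The open set of interior times in $(0,t_f)$ is $O$. Put

$$Z=\{t:\|w(t)\|<1\},\qquad Z_0=\{t:w(t)\in\operatorname{int}U\}.$$

The trajectory is *lossless* if $Z$ is null. Its three *exceptional sets* are:

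- $C$, the union of the open intervals on which $v$ is constant, $\|v\|=V$, and $\Gamma=\rho_1$;
- $P_v=\{t:\ n^Tw(t)=\cos\theta,\ \|v(t)\|=V\}$;
- $P_r=\{t:\ n^Tw(t)=\cos\theta,\ \xi(t)\in\partial K\}$.

The pointing constraint is active on $Z\setminus Z_0$. If $\theta=\pi$, then $Z=Z_0$.

*Lemma 1:* The following hold.

1. If Problem 3 is feasible, optimal trajectories exist, and one of them has the largest flight time.
2. A lossless optimal trajectory solves Problems 1 and 2.

*Proof:* Flight times are at most $t_{\max}=(m_0-m_d)/(\alpha\rho_1)$. Any sequence of trajectories thus has a subsequence along which $t_f$ converges, $(x,m)$ converges uniformly, and $(T,\Gamma)$ converges weak-*, after extension by constants to $[0,t_{\max}]$. The dynamics are affine in $(T,\Gamma)$ and the control set is closed and convex, so the limit is a trajectory. We can therefore optimize the landing error, the final mass, and the flight time in turn. This proves 1).

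The feasible solutions of Problem 1 are exactly the lossless trajectories, and the costs agree. This proves 2). ∎

The statement about every optimal trajectory uses the following condition.

*Condition 1:* Either the trajectory has no contact time, or the following inequalities hold. Let $m_c$ be the mass at the first contact time, $m_L=m(t_f)$, and $a_L=a(x(t_f))$. Then

$$n^Ta_L\ge\|a_L\|\cos\theta,\qquad\text{and}\qquad m_L\,n^Ta_L\ge\rho_1\cos\theta\ \text{ if }\theta<\pi/2, \tag{7}$$

$$\frac{m_c\|a_L\|}{\rho_2}+(m_c-m_L)\left(\frac{\|a_L\|}{\rho_1}-\frac1{m_c}\right)^+<1. \tag{8}$$

These inequalities say that the relaxed vehicle can hover at the landing site with some thrust to spare. They can be checked in advance by using $m_c\le m_0$ and $m_L\ge m_d$.

**Theorem 1:** Suppose that Problem 3 is feasible.

1. Some optimal trajectory satisfies
$$Z\subseteq C\cup P_v\cup P_r. \tag{9}$$
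If $Sn=0$, it can be chosen so that, in addition, the plane $\xi(t)+n^\perp$ misses $\operatorname{int}K$ for almost every $t\in Z\setminus(C\cup P_v)$.
2. If $Sn\ne0$ or $\theta=\pi$, then (9) holds for every optimal trajectory that satisfies Condition 1.

*Proof:* We use Lemmas 2–6 of the Appendix. For any trajectory, the definitions give

$$Z\setminus(Z_0\cup O)\subseteq P_v\cup P_r. \tag{10}$$

*Part 1).* Take an optimal trajectory with the largest flight time. Let $\mathcal F$ be the set of all trajectories with the same $t_f$, the same function $\Gamma$, and the same landing point. All of them are optimal and share one mass history, so (2) is affine in $(x,T)$ on $\mathcal F$. Thus $\mathcal F$ is closed under countable convex combinations.

The union of the open sets $O$ over $\mathcal F$ is already the union over some sequence of members. Combine these members with weights $2^{-j}$, $j\ge1$. By convexity, the resulting trajectory has the following property:

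(M) A time in $(0,t_f)$ that is interior for some member of $\mathcal F$ is interior for this trajectory.

We claim that this trajectory satisfies $Z_0\subseteq O\cup C$. At almost every $\tau\in Z_0\setminus C$, Lemma 2 provides a modification on an interval $I$ around $\tau$. If the mean of $\Gamma$ on $I$ exceeded $\rho_1$, the last part of that lemma would give a longer optimal trajectory. Hence $\Gamma=\rho_1$ on $I$, and the modified trajectory belongs to $\mathcal F$. Since $\tau\notin C$, its speed at $\tau$ is below $V$. Lemma 3(a) now gives a member of $\mathcal F$ for which $\tau$ is interior. By (M), $\tau\in O$, which proves the claim. Together with (10), it yields

$$Z\setminus O\subseteq C\cup P_v\cup P_r.$$

Suppose also that $Sn=0$. Almost every $\tau\in Z\setminus(O\cup C\cup P_v)$ lies outside $Z_0$, so that $\|v(\tau)\|<V$. Almost every such $\tau$ is also a density point of $\{t:\|w(t)\|\le1-1/j\}$ for some $j$. If $\xi(\tau)+n^\perp$ met $\operatorname{int}K$, then Lemma 3(b) and (M) would give $\tau\in O$, a contradiction.

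Finally, Lemma 4 makes $\|w\|=1$ on $O$ without changing the costs or anything at the contact times. This proves 1).

*Part 2).* By Lemma 6, $Z\cap O$ is null. In view of (10), it remains to show that $Z_0\setminus(O\cup C)$ is null.

Suppose not. Choose a time $\tau$ in this set, later than the first contact time $t_c$, at which Lemma 2 applies, and take $I\subset(t_c,t_f)$. If the mean of $\Gamma$ on $I$ is $\rho_1$, the modified speed at $\tau$ is below $V$, because $\tau\notin C$. If the mean is larger, use the last part of Lemma 2. In both cases we obtain an optimal trajectory with an interval after $t_c$ on which $\|v\|<V$ and $w$ stays in a compact subset of $\operatorname{int}U$.

Lemma 3(a) then gives an optimal trajectory for which $Z_0\cap O$ has positive measure. These modifications leave $t_c$, $m_c$, $m_L$, and $a_L$ unchanged, so Condition 1 still holds. This contradicts Lemma 6. ∎

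*Remark 1:* Without contact, Condition 1 is automatic and the exceptional sets are empty. Every rotation vector $\hat\omega$ used in [3, Theorem 1] satisfies $\hat\omega\times n\ne0$, so part 2) contains that theorem. It also shows that the perturbation in the third case of [3, (21)] is unnecessary, while part 1) covers the second case without perturbation. For $K=K_\gamma$, touchdown is itself a contact time. If it is the only one, (8) reduces to $m_L\|a_L\|<\rho_2$.

### A. A Priori Tests

Let $\kappa$ bound $\|2Sv+S^2r\|$ along all trajectories. One may take $\kappa=0$ if $\omega=0$. If $V$ is finite, one may take

$$\kappa=2\|\omega\|V+\|\omega\|^2\big(\|r(0)\|+Vt_{\max}\big).$$

Consider the inequalities

$$\rho_1\le m_d(\|g\|-\kappa), \tag{11}$$

$$\rho_2\,\big(\cos(\theta-\gamma)\big)^+\le m_d(\|g\|\cos\gamma-\kappa). \tag{12}$$

The comparison of minimum thrust with weight in (11) is in the spirit of the treatment of speed bounds in [7].

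*Corollary 1:* Suppose that Problem 3 is feasible, and that $V=\infty$ or (11) holds.

1. If $\theta=\pi$, some optimal trajectory is lossless.
2. If $K=K_\gamma$, $n=e_1$, $g=-\|g\|e_1$, and (12) holds, some optimal trajectory has $Z\subseteq P_v$.
3. If $K=K_\gamma$, $n=e_1$, and $\omega\times e_1=0$, then for any $\theta$ and $\gamma$ some optimal trajectory has $Z\subseteq P_v$.

In cases 2) and 3), that trajectory is lossless when $V=\infty$. In case 1), and in case 2) with $Sn\neq0$, the conclusion holds for every optimal trajectory that satisfies Condition 1.

*Proof:* If $V=\infty$, then $C$ and $P_v$ are empty. Otherwise $T=ma(x)$ on $C$, and (11) gives $\|T\|\ge\rho_1=\Gamma$ there. Thus $Z\cap C$ is null. For $\theta=\pi$, the set $Z$ misses $P_v\cup P_r$, and case 1) follows from Theorem 1.

For case 2), we show that $Z\cap P_r$ is null. Let $\tau\in(0,t_f)$ be a time in this set at which (2) and (6) hold. There is a unit vector $\nu$ with $e_1^T\nu=\cos\gamma$ such that $\nu^T\xi(t)\ge0$ for all $t$, with equality at $\tau$. Hence $\nu^T\dot v(\tau)\ge0$, and so

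$$\nu^TT(\tau)\ge m(\tau)(\|g\|\cos\gamma-\kappa).$$

On the other hand, $e_1^Tw(\tau)=\cos\theta$ and $\|Ew(\tau)\|<\sin\theta$. Therefore $\nu^TT(\tau)<\Gamma(\tau)\cos(\theta-\gamma)$, which contradicts (12).

For case 3), a horizontal plane through $\xi\in K_\gamma$ misses the interior only if $\xi=0$. At almost every time with $\xi=0$, we also have $v=0$. No such time precedes $t_f$ on an optimal trajectory, since stopping there would save fuel. The additional assertion in Theorem 1, part 1), completes the proof. ∎

Case 3) with $V=\infty$ shows in particular that the nonconvex minimum-fuel problem on a nonrotating planet has a solution whenever it is feasible, however the glide slope constraint is activated.

## IV. EXAMPLES

### A. A Mars Lander

The second example of [3] has $m_0=2000$ kg, $m_d=1700$ kg, $\rho_1=4800$ N, $\rho_2=19200$ N, $\alpha=5\times10^{-4}$ s/m, $g=-3.71e_1$ m/s², and $\omega=(2.53,0,6.62)\times10^{-5}$ rad/s. Its constraints are given by $n=e_1$, $\theta=120^\circ$, $\gamma=30^\circ$, and $V=90$ m/s, and $\|r(0)\|<4.2$ km.

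Here $t_{\max}=125$ s and $\kappa<0.013$ m/s². The right side of (11) exceeds $6280$ N, and the left side of (12) is zero. Also, (7) holds, and the left side of (8) is below $0.48$. Hence every optimal trajectory has $\|T\|=\Gamma$ at almost every time at which the speed and pointing constraints are not both active. Without the pointing constraint, every optimal trajectory is lossless.

### B. Each Exceptional Set Is Needed

In the next three examples, $g=-e_1$, $q=0$, $K=K_\gamma$, and $\rho_1=\rho_2=\rho$. Time is shifted to run over $[-\delta,t_f]$, where $\delta>0$ is small and is chosen last. The mass is $m(t)=1-\alpha t<\rho$, with $m_0=m(-\delta)$ and $0<m_d\le m(t_f)$. Each trajectory is constructed backward from $x(t_f)=0$, which determines $x_0$. Problem 4 then asks for the earliest landing at the origin. Resting at the origin satisfies (6), and Condition 1 holds.

We use the standard convex sufficiency argument. Suppose that $y$ and $p$ are absolutely continuous, except for a possible jump of $p$ at $0$, and that

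$$\dot p=S^2y+b,\qquad \dot y=-p-2Sy+c. \tag{13}$$

Suppose further that:

- $b(t)$ is an outward normal to $K$ at $r(t)$, and the jump $[p]$ is one at $r(0)$;
- $c(t)$ is an outward normal to the speed ball at $v(t)$;
- $w(t)$ maximizes $y(t)^Tw$ over $U$, and is the unique maximizer for almost every $t>0$.

Zero normals are allowed. Take a competitor that lands at the origin no later than $t_f$, and continue it at rest until $t_f$. Let $\Delta$ denote the competitor minus the given trajectory. Integrating the derivative of $p^T\Delta r+y^T\Delta v$ gives

$$0=[p]^T\Delta r(0)+\int_{-\delta}^{t_f}\Big(b^T\Delta r+c^T\Delta v+\frac\rho m\,y^T\Delta w\Big)dt. \tag{14}$$

Every term is nonpositive, so every term vanishes. Thus the controls, and hence the states, agree on $[0,t_f]$. There $\|w\|=1$, whereas rest requires $\|w\|<1$, so the competitor does not land early. The given trajectory is therefore optimal. If $c\ne0$ on $(-\delta,0)$, then $c^T\Delta v=0$ forces $\Delta v=0$, and the optimum is unique.

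*Example 1 (Loss on $C$):* Let $\theta=\pi$, $\omega\times e_1=0$, $\rho>1$, $0<\alpha<1$, and $t_f=1$. Use $T=\rho e_1$ on $[0,1]$, and set $V=\|v(0)\|$. On $[-\delta,0]$, use $v=-Ve_1$ and $T=me_1$.

The test holds with $p=-e_1$, $y=t^+e_1$, $b=0$, and $c=-e_1$ for $t<0$, $c=0$ for $t>0$. The unique optimum has $Z=C=(-\delta,0)$. The ratio $\rho/m_d$ can be arbitrarily close to $1$, so the right side of (11) cannot be multiplied by any constant greater than $1$.

In the other two examples, $n=e_1$, $\theta=\pi/2$, $\alpha=\epsilon$, and $\omega=\epsilon e_3$, with $\epsilon>0$ small. The motion lies in the $(e_1,e_2)$ plane, which we identify with $\mathbb C$, so that $S$ acts as multiplication by $i\epsilon$. Subscripts denote components. When $y_2\ne0$, the unique maximizer of $y^Tw$ is $y/\|y\|$ if $y_1\ge0$, and $\operatorname{sign}(y_2)e_2$ otherwise. For $t>0$ we use this control, with $p=-\dot y-2Sy$ and $b=c=0$. Then (13) holds whenever $e^{i\epsilon t}y$ is affine in $t$.

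*Example 2 (Loss on $P_v$):* Let $\rho=2\sqrt2$, $t_f=1$, and $\tan\gamma<1/2$. On $[0,1]$, put

$$y=e^{-i\epsilon t}(t-\epsilon-it).$$

Then $y_1\le t$ and $y_2=-t(1+O(\epsilon))$. Hence $w_1\ge0$ and $w_2\le-1/\sqrt2+O(\epsilon)$. As $\epsilon\to0$, the control tends to $(1-i)/\sqrt2$ for $t>0$, uniformly on $[1/2,1]$. Consequently, uniformly on $[0,1]$,

$$v\to(1-t)(-1+2i),\qquad r\to\tfrac12(1-t)^2(1-2i).$$

Set $V=\|v(0)\|$. On $[0,1/2]$, we have $r\in\operatorname{int}K$ and $v^T\dot v\le-3(1-t)+o(1)<0$. On $[1/2,1]$, we have $\|v\|<V$ and $\dot v\in K$, so $r(t)=\int_t^1(s-t)\dot v(s)\,ds\in K$. Thus (4) holds on $[0,1]$.

For $t<0$, take $T_1=0$ and choose $T_2$ so that $v^T\dot v=0$. Then $T_2$ is close to $-1/2$, the velocity is not constant, and $r\in\operatorname{int}K$. Continue (13) backward with $b=0$ and

$$c=\lambda v,\qquad \lambda=(p+2Sy)_2/v_2.$$

This keeps $y_2=0$. At $t=0$ we have $y_1=-\epsilon<0$ and $\lambda=(1-\epsilon^2)/v_2(0)>0$, and both signs persist on $[-\delta,0]$. The test applies. The unique optimum has $Z=(-\delta,0)$, which lies in $P_v$ and misses $C\cup P_r$.

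*Example 3 (Loss on $P_r$):* Let $\rho=2$, $t_f=3$, and $V=\infty$. For $k\in[0.4,0.5]$ and $t\in[0,3]$, put

$$y=e^{-i\epsilon t}\big(t-1+i\epsilon(k-1)t\big).$$

Then $y_1=t-1+O(\epsilon^2)$ and $y_2=\epsilon t\,(k-t+O(\epsilon^2))$. As $\epsilon\to0$, the control tends to $e_2$ on $(0,k)$, to $-e_2$ on $(k,1)$, and to $e_1$ on $(1,3)$. The convergence is in $L^1$, uniformly in $k$. In the limit,

$$r(0)=(7/2,\ 2k^2-1),\qquad v(0)=(-1,\ 2-4k).$$

The determinant of these vectors is $2(k^2-7k+3)$, which changes sign on $[0.4,0.5]$. For each small $\epsilon$, the actual determinant is continuous in $k$, so we can choose $k$ with $v(0)$ parallel to $r(0)$. These values of $k$ tend to $(7-\sqrt{37})/2$.

Define $\gamma$ by $\cot\gamma=-r_2(0)/r_1(0)\approx0.17$. Put $\nu=(\cos\gamma,\sin\gamma)$ and $h=\nu^Tr$, so that $h(0)=\dot h(0)=0$. We check that $r\in K$ for small $\epsilon$.

- On $(0,0.3]$, we have $w=e_2$ and $\ddot h>0$, so $h>0$.
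- On $[0.3,2]$, the limiting $h$ is positive. Indeed, it is strictly convex on $[0,k]$, concave on $[k,1]$, and equal to $\frac12(3-t)^2\cos\gamma$ afterward.
- On $[0,2]$, the opposite side of the cone is avoided, since $r_1\ge1/2$ and $r_2\le0$ in the limit.
- On $[2,3]$, $\dot v$ tends uniformly to $e_1$, so $r\in K$ as in Example 2.

For $t<0$, take $T_1=0$ and choose $T_2$ so that $\nu^T\dot v=0$. The lander slides along a generator of the cone, with $T_2$ close to $\cot\gamma<\rho$. Put $y=\beta e_1$, $p=-\dot y-2Sy$, and $c=0$, where

$$\ddot\beta=\epsilon^2\beta+2\epsilon\dot\beta\cot\gamma,\qquad \beta(0)=-1,\qquad \dot\beta(0)=1-\epsilon k\cot\gamma.$$

On $[-\delta,0]$ we have $\beta<0<\dot\beta$. Since $\dot y(0+)=1+i\epsilon k$, equation (13) holds with

$$b=-\frac{2\epsilon\dot\beta}{\sin\gamma}\,\nu,\qquad [p]=-\frac{\epsilon k}{\sin\gamma}\,\nu.$$

Both are outward normals, so the trajectory is optimal. By (14), any other optimum lies on the same generator and has $T_1=0$ for $t<0$. Its altitude then solves the same linear second-order equation, with the same data at $0$. The optimum is thus unique, with $Z=(-\delta,0)\subseteq P_r$, while $C$ and $P_v$ are empty.

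The vector $\epsilon e_3$ is a perturbation of the form prescribed in [3] for $\omega=0$. Without it, Corollary 1 gives a lossless optimum from every feasible initial state of this vehicle. On a boundary arc, the perturbation can therefore create a loss.

## V. CONCLUSION

For every feasible instance of the continuous-time soft landing problem, some optimal relaxed solution is lossless outside three explicit sets of times. The same holds for every optimal solution that satisfies Condition 1, provided that $\omega\times n\ne0$ or pointing is unconstrained. None of the three sets can be removed in general.

The counterexamples use a fixed thrust level. We have not determined which throttleable vehicles avoid a loss on $P_v$ when both pointing and speed are constrained. Discretization, and the approximation of the thrust bounds that accompanies the change of variables in [1], are not analyzed here.

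## APPENDIX

The first lemma smooths a trajectory near a time at which its control is interior.

*Lemma 2:* Fix a trajectory. For almost every $\tau\in Z_0$, there are arbitrarily short compact intervals $I\subset(0,t_f)$, with $\tau\in\operatorname{int}I$, for which the following holds. There is a trajectory, marked by tildes and equal to the given one outside $I$, such that:

1. on $I$, $\tilde\Gamma$ equals the mean of $\Gamma$ over $I$;
2. on $I$, $\tilde w$ stays in a compact subset of $\operatorname{int}U$;
3. $\|\tilde v(\tau)\|<V$, unless $v$ is constant near $\tau$ with norm $V$.

If the mean exceeds $\rho_1$, there is also a trajectory with the same landing point and final mass and a larger flight time. It agrees with the given one before $I$, and on some later interval it has $\|v\|<V$ and $w$ in a compact subset of $\operatorname{int}U$.

*Proof:* Let $\tau$ be a Lebesgue point of $f=(\dot v,\Gamma)$ at which (2) holds, and put $\phi=\|f-f(\tau)\|$. Fix $\epsilon\in(0,1/2)$. By the Hardy–Littlewood weak-type inequality, the uncentered maximal function of $\phi\,\mathbf 1_{[\tau-\ell,\tau+\ell]}$ exceeds $\epsilon^2$ on a set of measure $o(\ell)$ as $\ell\to0$. For small $\ell<\epsilon$, choose $t_1\in(\tau-\ell,\tau)$ and $t_2\in(\tau,\tau+\ell)$ outside that set, and let $I=[t_1,t_2]$. The mean of $\phi$ is then at most $\epsilon^2$ on every subinterval of $I$ that contains $t_1$ or $t_2$.

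On $I$, define

$$\psi(t)=\epsilon\,\frac{(t-t_1)(t_2-t)}{t_2-t_1},\qquad \tilde r(t)=\frac12\int_{-1}^1r(t+s\psi(t))\,ds.$$

If $D$ is the distance from $t$ to the nearer endpoint of $I$, then

$$\epsilon D/2\le\psi\le\epsilon D,\qquad |\dot\psi|\le\epsilon,\qquad |\psi\ddot\psi|\le\epsilon^2/2.$$

In particular, the averaging windows lie in $I$. Differentiation gives

$$\tilde v(t)=\frac12\int_{-1}^1(1+s\dot\psi)\,v(t+s\psi)\,ds.$$

The weights $(1+s\dot\psi)/2$ are positive and integrate to one. Hence $\tilde x$ satisfies (4), and strict convexity of the ball gives 3). Also, $\tilde x=x$ at $t_1$ and $t_2$.

The function $\tilde v$ is Lipschitz, and almost everywhere

$$\dot{\tilde v}(t)=\frac12\int_{-1}^1\Big[(1+s\dot\psi)^2\dot v(t+s\psi)+s\ddot\psi\,\big(v(t+s\psi)-v(t)\big)\Big]ds.$$

The mean of $\phi$ on $[t-\psi,t+\psi]$ is at most $\epsilon^2(D+\psi)/(2\psi)\le2\epsilon$. With $M=\operatorname{ess\,sup}\|\dot v\|$, it follows that

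$$\|\dot{\tilde v}(t)-\dot v(\tau)\|\le(2+3M)\epsilon\quad\text{a.e. on }I.$$

Define $\tilde\Gamma$ by 1). Then $|\tilde\Gamma-\Gamma(\tau)|\le\epsilon^2$, and the corresponding mass $\tilde m$ agrees with $m$ at both endpoints. Put $\tilde T=\tilde m\,(\dot{\tilde v}+a(\tilde x))$. Uniformly on $I$, we get $\tilde w=w(\tau)+O(\epsilon)$, which gives 2) for small $\epsilon$.

Finally, suppose that $\tilde\Gamma>\rho_1$ on $I$. Take a smooth nonzero $\chi\ge0$ supported in $\operatorname{int}I$. Traverse the path $\tilde r$ in a new time $\hat t$ with $d\hat t/dt=1+\delta\chi(t)$, using the slack $\tilde\Gamma/(1+\delta\chi)$. The mass at corresponding times is unchanged, the velocity is divided by $1+\delta\chi$, and the required thrust changes by $O(\delta)$ uniformly. For small $\delta>0$, this trajectory has all the stated properties. ∎

*Lemma 3:* Fix a trajectory and a time $\tau\in(0,t_f)$ with $\|v(\tau)\|<V$. Let $d$ satisfy $\xi(\tau)+d\in\operatorname{int}K$, and let $\tau$ be a density point of a measurable set $G$. Assume one of the following:

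(a) on $G$, $w$ stays in a compact subset of $\operatorname{int}U$;

(b) $Sn=0$, $n^Td=0$, and $\sup_G\|w\|<1$.

Then the trajectory can be changed in an arbitrarily small neighborhood of $\tau$, with $\Gamma$ fixed, so that $\tau$ becomes interior. In case (a), $w$ remains in $\operatorname{int}U$ on $G$.

*Proof:* Put $d(t)=e^{-S(t-\tau)}d$. Work in an interval around $\tau$ on which $\xi(t)+d(t)\in\operatorname{int}K$ and the speed is bounded away from $V$. In it, choose disjoint intervals $J_1<\tau<J_2<J_3$, each meeting $G$ in positive measure. Let $f_j$ be the uniform probability density on $G\cap J_j$, with mean $c_j$, and write $c_2=\lambda c_1+(1-\lambda)c_3$ with $0<\lambda<1$.

Let $\varphi$ vanish before $J_1$ and solve

$$\ddot\varphi=\lambda f_1-f_2+(1-\lambda)f_3.$$

The right side has zero integral and zero first moment, so $\varphi$ vanishes after $J_3$. The function $\varphi$ is convex on each side of $J_2$, hence nonnegative there. It is concave on $J_2$, hence nonnegative there as well. Moreover, $\varphi(\tau)=\lambda(\tau-c_1)>0$.

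Equation (2) reads $(d/dt+S)^2r=g+T/m$. It is therefore satisfied by

$$r+\epsilon\varphi\,d(t),\qquad T+\epsilon m\ddot\varphi\,d(t).$$

For small $\epsilon>0$, convexity of $K$ and the speed margin give (4), with $\tau$ interior. The thrust changes only on $G$, and by $O(\epsilon)$. In case (b), $n^Td(t)=0$, so $n^TT$ is unchanged. Thus (6) holds in both cases. ∎

For Lemmas 4 and 6, fix a trajectory with landing point $r_L$. Call a compact interval $J\subset O$ *short* if every solution of (2) and (6), started from the trajectory's state and mass at the left endpoint of $J$, keeps $r-r_L\in\operatorname{int}K$, $\|v\|<V$, and $m>m_d/2$ for a duration $2|J|$. The controls are bounded, so every compact interval in $O$ splits into finitely many short ones. Hence $O$ is a countable union of nonoverlapping short intervals.

*Lemma 4:* Any trajectory can be changed on $O$ alone, with $\Gamma$ fixed, so that $\|w\|=1$ on $O$ and the times in $O$ remain interior.

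*Proof:* We use the following form of Lyapunov's theorem [13], [14]. Let $\Phi$ be an integrable matrix function on an interval, and let $W$ be compact. For every measurable $w$ with values in $\operatorname{conv}W$, there is a measurable $\tilde w$ with values in $W$ such that $\int\Phi\tilde w=\int\Phi w$.

The set $U$ is the convex hull of its unit vectors. With $\Gamma$ and $m$ fixed, the state at the right endpoint of a short interval depends on $w$ through an integral of the above form. We can thus replace $w$ on that interval by unit vectors in $U$ without changing the state at its endpoints.

Do this on every interval of the decomposition of $O$. By linearity and dominated convergence, the change in $x$ is the sum of the individual changes, each of which vanishes outside its own interval. Shortness keeps the times in $O$ interior. ∎

The next lemma is the only place where (7) and (8) are used. Its purpose is to deal with the fact that saving fuel makes the vehicle heavier, and so reduces the acceleration available later.

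*Lemma 5:* Let a trajectory satisfy Condition 1. For small $\epsilon>0$, there are solutions $(x_\epsilon,m_\epsilon)$ of (2), (4), and (6) on $[0,t_f]$ such that

$$x_\epsilon(t_f)=x(t_f),\qquad m_\epsilon(t_f)>m(t_f),$$

and $(x_\epsilon,m_\epsilon)\to(x,m)$ uniformly as $\epsilon\to0$. No initial condition is imposed.

*Proof:* If there is no contact, increase the final mass by $\epsilon$ and integrate backward with the original controls.

Otherwise, let $t_c$ be the first contact time. If $t_c=0$, put $t_0=0$. If $t_c>0$, choose $t_0\in(0,t_c)$ so close to $t_c$ that (8) holds with $\bar m=m(t_0)$ in place of $m_c$. In both cases, with $\bar m=m(t_0)$,

$$A:=\Big(\frac{\|a_L\|}{\rho_1}-\frac1{\bar m}\Big)^+,\qquad B:=1-\frac{\bar m\|a_L\|}{\rho_2},\qquad \mu:=B-(\bar m-m_L)A>0.$$

Use the variables $u=T/m$, $\sigma=\Gamma/m$, and $z=\ln m$ of [1]. On $[t_0,t_f]$, put

$$x_\epsilon=(1-\epsilon)x+\epsilon x(t_f),\qquad u_\epsilon=(1-\epsilon)u+\epsilon a_L,\qquad s_\epsilon=(1-\epsilon)\sigma+\epsilon\|a_L\|.$$

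Since $a$ is affine, $x_\epsilon$ solves (2) with thrust acceleration $u_\epsilon$. It satisfies (4) by convexity. Solve backward

$$\dot z_\epsilon=-\alpha\sigma_\epsilon,\qquad \sigma_\epsilon=\max\{s_\epsilon,\ \rho_1e^{-z_\epsilon}\},\qquad z_\epsilon(t_f)=\ln m_L+\epsilon\mu.$$

The solution exists on $[t_0,t_f]$, because it stays in $z_\epsilon\ge\ln m_L$, where the right side is bounded and Lipschitz in $z_\epsilon$. Put $m_\epsilon=e^{z_\epsilon}$, $T_\epsilon=m_\epsilon u_\epsilon$, and $\Gamma_\epsilon=m_\epsilon\sigma_\epsilon$. By construction, $\Gamma_\epsilon\ge\max\{\rho_1,\|T_\epsilon\|\}$.

*Upper thrust bound.* Wherever $z_\epsilon\ge z$, we have $\rho_1e^{-z_\epsilon}\le\sigma$, and therefore

$$-\frac d{dt}(z_\epsilon-z)\le\epsilon\alpha(\|a_L\|-\sigma)^+\le-\epsilon A\dot m.$$

Integrating backward gives $z_\epsilon-z\le\epsilon\mu+\epsilon A(\bar m-m_L)=\epsilon B$. Hence

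$$m_\epsilon s_\epsilon\le e^{\epsilon B}\big((1-\epsilon)\rho_2+\epsilon\bar m\|a_L\|\big)=\rho_2e^{\epsilon B}(1-\epsilon B)\le\rho_2.$$

Thus $\Gamma_\epsilon=\max\{m_\epsilon s_\epsilon,\rho_1\}\le\rho_2$.

*Convergence.* Since $\sigma_\epsilon\ge(1-\epsilon)\sigma$, we also have

$$z_\epsilon\ge(1-\epsilon)z+\epsilon\ln m_L. \tag{15}$$

The two bounds on $z_\epsilon$ show that it tends uniformly to $z$.

*Pointing.* By (7), $n^Tu_\epsilon\ge s_\epsilon\cos\theta$. This suffices if $\cos\theta\le0$. If $\cos\theta>0$, then (7), convexity of the exponential, and (15) also give

$$n^Tu_\epsilon\ge\rho_1\cos\theta\,\Big(\frac{1-\epsilon}m+\frac\epsilon{m_L}\Big)\ge\rho_1e^{-z_\epsilon}\cos\theta.$$

So $n^Tu_\epsilon\ge\sigma_\epsilon\cos\theta$ in both cases.

If $t_0>0$, continue backward over $[0,t_0]$ with the original $T$ and $\Gamma$. This compact interval has no contact time, so continuous dependence on the data at $t_0$ completes the proof. ∎

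*Lemma 6:* For an optimal trajectory that satisfies Condition 1, the set $Z_0\cap O$ is null. If $Sn\ne0$, then $Z\cap O$ is null.

*Proof:* It suffices to consider a short interval $J=[t_1,t_2]$. Multiply the right sides of the differential equations for $(x,m)$ by an additional control $k\in[1/2,2]$. Solutions of this system on $J$ are time reparametrizations of solutions of (2) and (6) of duration at most $2|J|$. The given trajectory corresponds to $k=1$.

The point $(x,m)(t_2)$ lies on the boundary of the set attainable from $(x,m)(t_1)$. Otherwise, the point $(x_\epsilon,m_\epsilon)(t_2)$ of Lemma 5 would be attainable for small $\epsilon$. We could then follow the given trajectory until $t_1$, steer to that point, and finish along $(x_\epsilon,m_\epsilon)$. By shortness this would be a trajectory, with the same landing point and a larger final mass.

We apply the maximum principle in its geometric form [15, Theorem 12.1]: a control that steers a smooth system to the boundary of its fixed-time attainable set maximizes the Hamiltonian almost everywhere, for some nonzero solution of the adjoint equation. Here the costate is $(p,y,\eta)$ and the Hamiltonian is $kH$, where

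$$H=p^Tv+y^T\big(\Gamma w/m-a(x)\big)-\alpha\eta\Gamma.$$

The value $k=1$ is an interior maximizer, so $H=0$ almost everywhere. The adjoint equations include $\dot p=S^2y$ and $\dot y=-p-2Sy$, which give

$$\ddot y+2S\dot y+S^2y=0. \tag{16}$$

If $y\equiv0$, then $p\equiv0$, and $H=0$ gives $\eta\equiv0$. This is excluded, so the analytic function $y$ has finitely many zeros in $J$. Since $w$ maximizes $y^Tw$ over $U$, the set $Z_0\cap J$ is null.

On $(Z\setminus Z_0)\cap J$, only the pointing constraint of $U$ is active, so $y$ is parallel to $n$. If this set has positive measure, analyticity gives $y=\beta(t)n$ throughout $J$. Equation (16) becomes

$$\ddot\beta\,n+2\dot\beta\,Sn+\beta\,S^2n=0.$$

Suppose that $Sn\ne0$. The inner product with $Sn$ gives $\dot\beta\equiv0$. The inner product with $n$ then gives $\beta\|Sn\|^2\equiv0$. Hence $y\equiv0$, a contradiction. ∎

## REFERENCES

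[1] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[2] L. Blackmore, B. Açıkmeşe, and D. P. Scharf, "Minimum-landing-error powered-descent guidance for Mars landing using convex optimization," *J. Guid. Control Dyn.*, vol. 33, no. 4, pp. 1161–1171, 2010.

[3] B. Açıkmeşe, J. M. Carson III, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

[4] B. Açıkmeşe and L. Blackmore, "Lossless convexification of a class of optimal control problems with non-convex control constraints," *Automatica*, vol. 47, no. 2, pp. 341–347, 2011.

[5] D. Malyuta et al., "Convex optimization for trajectory generation," *IEEE Control Syst. Mag.*, vol. 42, no. 5, pp. 40–113, 2022.

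[6] M. W. Harris and B. Açıkmeşe, "Lossless convexification of non-convex optimal control problems for state constrained linear systems," *Automatica*, vol. 50, no. 9, pp. 2304–2311, 2014.

[7] M. W. Harris and B. Açıkmeşe, "Lossless convexification for a class of optimal control problems with quadratic state constraints," in *Proc. Amer. Control Conf.*, 2013.

[8] M. W. Harris and B. Açıkmeşe, "Maximum divert for planetary landing using convex optimization," *J. Optim. Theory Appl.*, vol. 162, pp. 975–995, 2014.

[9] N. T. Woodford and M. W. Harris, "Geometric properties of time-optimal controls with state constraints using strong observability," *IEEE Trans. Autom. Control*, vol. 67, pp. 6881–6887, 2022.

[10] R. Yang, W. Wen, P. Yang, Z. Zhao, and F. Huang, "Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems," *IEEE Trans. Aerosp. Electron. Syst.*, 2025.

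[11] C. Leparoux, B. Hérissé, and F. Jean, "Structure of optimal control for planetary landing with control and state constraints," *ESAIM Control Optim. Calc. Var.*, vol. 28, art. 67, 2022.

[12] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete-time lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

[13] L. W. Neustadt, "The existence of optimal controls in the absence of convexity conditions," *J. Math. Anal. Appl.*, vol. 7, pp. 110–117, 1963.

[14] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, pp. 1–12, 1965.

[15] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Berlin: Springer, 2004.
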